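\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}^{+}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hA}{\hat{A}}
\newcommand{\tA}{\tilde{A}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Minimax Deception Time of Eavesdrop-then-Hijack Attacks\\ on Stabilized Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an attacker that watches a linear Gaussian control loop for $L$ steps and then impersonates the plant, in an arbitrary causal way, without observing the plant any further. The plant is fully observed and actuated and has dimension $M\ge2$. Its matrix is drawn from a regular prior, on whose support a public feedback gain makes the loop contractive. We determine the minimax expected deception time under false-alarm probability $\epsilon$. If the controller adds a stationary Gaussian watermark, or none, this time is $(2+o(1))L\log(1/\epsilon)/(M^2-2)$ as $L\to\infty$ and $\epsilon\to0$, whatever the fixed watermark power. We then optimize over all adaptive probing policies with peak power $P\ge1$ and average power $\beta\le1$ in normal operation, both in units of the noise variance. For all $L$ and all $\epsilon\le1/4$, the minimax time is within constant factors of
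\[
L\min\Big\{\log\frac1\epsilon,\ \log\frac e\beta\Big\}+\frac LP\log\frac1\epsilon+\log^*\frac1\epsilon ,
\]
where $\log^*$ is the iterated logarithm. These values refer to a controller that knows $L$. Without this knowledge, the upper bounds hold after adding $2\log(1+\log L)$ to $\log(1/\epsilon)$.
\end{abstract}

\noindent\textbf{Keywords:} man-in-the-middle attack, sequential detection, system identification, control cost

\section{Introduction}
An adversary that controls the links between a plant and its controller can drive the plant at will while showing the controller a forged trajectory. A convincing forgery needs a model of the plant. In a learning-based attack the model is acquired by eavesdropping, so its accuracy is limited and the controller can hope to expose it. How long this takes depends on the eavesdropping time $L$, the tolerated error probability $\epsilon$, and the control energy spent on detection.

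Rangi, Khojasteh and Franceschetti \cite{RKF} formulated this three-way trade-off for linear plants. Their main result, Theorems 1 and 2 of \cite{RKF}, places the expected deception time at about $\log(1/\epsilon)/C(n_0)$. Here $C(n_0)$ is a divergence rate that depends on the attacker's estimate and on the control policy, evaluated at an implicitly defined time. The upper bound concerns one attack, and uses a likelihood ratio built from that attacker's estimate and starting time. This leaves two questions. What can a controller guarantee when it does not know how the forgery is produced? And what is the best guarantee once the control policy is optimized too?

We answer both for loops of dimension $M\ge2$ that are made contractive by a public gain. Our upper bounds are averages over a prior on the plant matrix, and they cover every attacker whose observations of the plant end with the exploration phase. First, for stationary linear policies we find the exact first-order value, $2L\log(1/\epsilon)/(M^2-2)$, as $L\to\infty$ and $\epsilon\to0$. The least-squares attack is asymptotically optimal among all these attackers. A stationary Gaussian watermark does not change the value, because it informs the attacker as much as it informs the detector.

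Second, we find the value over all adaptive policies, up to constant factors and non-asymptotically, under average and peak limits on the probing power. Adaptivity changes the dependence on $\epsilon$. With any fixed positive average power, and peak power $\log(1/\epsilon)$, the deception time falls from order $L\log(1/\epsilon)$ to order $L+\log^*(1/\epsilon)$, and neither term can be removed. We quote these values for a controller that knows $L$. The theorems also cover unknown $L$, at the price of a $\log\log L$ correction to $\log(1/\epsilon)$.

The proofs are collected in the appendices.

\section{Related Work}
Learning-based attacks on linear plants were introduced by Khojasteh et al.\ \cite{KKFJ}. They bound the probability of passing a variance test, and for scalar plants they prove a converse under a prior on the gain. We adopt their use of a prior. Ziemann and Sandberg \cite{ZS} design controllers that limit the Fisher information of an eavesdropper. Rani and Franceschetti \cite{RF} study finite Markov decision processes, and show that a model-free defender needs a training time linear in that of the attacker. The closest work is \cite{RKF}. In contrast to all of these, we determine a detection delay that is minimax over detectors, forgery methods and control policies.

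Watermarking \cite{MWS,SK} trades control performance for detectability, and relies on the attacker not seeing the watermark. The idea of injecting it only when an attack is suspected appears in Naha et al.\ \cite{NTAD}. Our attacker sees every input, so the decision to probe itself discloses information about the plant. We bound this disclosure by counting the possible transcripts, a method from adaptive data analysis \cite{DFHPRR,BH}. The use of rare, escalating bursts of energy comes from feedback communication, where it gives error probabilities that decay as a tower of exponentials. See Gallager and Nakibo\u{g}lu \cite{GN}, who build on work of Schalkwijk and Kailath and of Zigangirov. Our $\log^*$ term is the counterpart of their upper and lower bounds.

Our detectors are open-ended sequential tests in the sense of Robbins \cite{Rob}, and adaptive probing is a form of Chernoff's sequential design \cite{Che}. Optimal open-ended tests for Markov chains were recently obtained in \cite{SSABK}, for an alternative that is a fixed chain. Here the alternative is chosen by a learner that reacts to the test. Sample amplification \cite{AGSV} is a related game with independent samples and a fixed sample size. Finally, our analysis of least squares follows the approach of Jedra and Proutiere \cite{JP} through concentration of the Gram matrix.

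\section{Problem Setup}
The plant evolves in $\mathbb R^M$ according to
\begin{equation}\label{eq:plant}
X_{k+1}=AX_k+U_k+W_k,\qquad X_0=0,
\end{equation}
where the $W_k$ are i.i.d.\ $\mathcal N(0,I)$. A known noise variance $\sigma^2$ is removed by rescaling. The controller knows $A$, receives $Y_k$, and applies
\begin{equation}\label{eq:control}
U_k=-KY_k+\Gamma_k .
\end{equation}
The nominal gain $K$ is public, and we call $\Gamma_k$ the \emph{probe}. We assume throughout that, for a fixed $\lambda\in(0,1)$,
\[
A\in\cK=\{a\in\mathbb R^{M\times M}:\ \|a-K\|_{op}\le\lambda\}.
\]
The attacker's uncertainty is modelled by drawing $A$ from a density $\pi$ that is bounded, continuous almost everywhere, and zero outside $\cK$. The uniform density on a small cube is an example. An upper bound cannot hold at each $A$ separately, since an attacker could have that matrix built in.

A \emph{strategy} of the controller consists of the probes and an alarm time $\tau\in\mathbb N\cup\{\infty\}$. Both $\Gamma_k$ and the event $\{\tau\le k\}$ are measurable functions of $A$, of $Y_{0:k}$ and of a private random seed. We let the loop run on after $\tau$ so that all signals remain defined. Without an attack, $Y_k=X_k$ for all $k$.

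Put $d=M^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Logarithms are natural, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$. The Gram matrix and the least-squares (LS) estimate are
\begin{equation}\label{eq:LS}
G_t=\sum_{k<t}Y_kY_k^\top,\qquad \tA_t=\Big(\sum_{k<t}(Y_{k+1}-U_k)Y_k^\top\Big)G_t^{-1},
\end{equation}
with a pseudo-inverse when $G_t$ is singular.

\section{Learning-based Attacks}
The attack has the two phases of \cite{RKF}, but the form of the forgery is unrestricted.

\emph{Phase 1: Exploration.} Up to a deterministic time $L\ge1$ the attacker only listens, so $Y_k=X_k$ for $k\le L$.

\emph{Phase 2: Exploitation.} For $k\ge L$ the attacker draws $Y_{k+1}$ from an arbitrary conditional distribution given $(Y_{0:k},U_{0:k})$. It knows $\pi$ and the controller's strategy, but neither $A$ nor the controller's seed.

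We denote this class by $\cA(L)$. It includes replay attacks, attacks that shape their noise to defeat a particular detector, and attacks that learn from the controller's reactions. It excludes further measurements of the plant. Some such restriction is needed when the forgery is arbitrary, since an attacker with those measurements could simply forward both signals. The attack in the upper bound of \cite{RKF} obeys the same restriction.

All our lower bounds use the \emph{LS attack}
\begin{equation}\label{eq:LSattack}
Y_{k+1}=\hA Y_k+U_k+\tilde W_k,\qquad k\ge L,
\end{equation}
where $\hA$ is the Frobenius projection of $\tA_L$ onto the convex set $\cK$ and the $\tilde W_k$ are fresh i.i.d.\ $\mathcal N(0,I)$ vectors. It belongs both to $\cA(L)$ and to the class of \cite{RKF}.

\begin{exmp}\label{ex:leak}
The inputs can disclose $A$. If $U_k=-AY_k$, then $M$ linearly independent readings reveal it exactly. Probing on suspicion has a less obvious form of the same defect. Suppose that a scalar controller probes whenever $|\tA_k-A|$ exceeds a known threshold. By steering $\tA_k$ and watching for probes, the attacker can search for the point where probing starts, and so locate $A$ far more accurately than its $L$ samples allow.
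\end{exmp}

\subsection{Performance Measures}
Let $\PP_0^A$ and $\PP_1^A$ be the laws without and with the attack, given $A$. We drop the superscript when $A$ is averaged over $\pi$.

\begin{defn}
The \emph{deception time} is $T=\max\{\tau-L,0\}$. A strategy has \emph{level} $\epsilon$ if $\PP_0^A(\tau<\infty)\le\epsilon$ for all $A\in\cK$.
\end{defn}
The controller never certifies that the loop is safe, so false alarms are its only wrong decisions.

\begin{defn}
The \emph{stationary policy} with covariance $\Xi\succeq0$ uses i.i.d.\ probes $\Gamma_k\sim\mathcal N(0,\Xi)$, independent of $A$. The case $\Xi=0$ is plain linear feedback.
\end{defn}

\begin{defn}
A strategy is \emph{$(\epsilon,\beta,P)$-admissible} if it has level $\epsilon$, always satisfies $|\Gamma_k|^2\le P$, and
\begin{equation}\label{eq:budget}
\EE_0^A\sum_{k<t}|\Gamma_k|^2\le\beta t\qquad\text{for all }t\ge1,\ A\in\cK .
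\end{equation}
\end{defn}
The budget \eqref{eq:budget} is charged in normal operation, which is when the probes reach the plant. This differs from Theorem 5 of \cite{RKF}, where the energy is computed in the hijacked loop.

We take $\epsilon\in(0,1/4]$, $\beta\in[0,1]$ and $P\in[1,\infty]$. In the upper bounds the controller knows only an integer $L_0$ with $1\le L_0\le L$. We write
\[
h=\log\frac1\epsilon,\qquad b=\log\frac e\beta\in[1,\infty],\qquad h'=h+2\log\Big(1+\log\frac L{L_0}\Big).
\]
Thus $h'=h$ when $L$ is known, and $L_0=1$ expresses no knowledge of $L$.

\subsection{Main Results}
We begin with a limit on how well any forged record can locate $A$. A \emph{$\delta$-cell} is a half-open cube of the grid $\delta\mathbb Z^{M\times M}$.

\begin{proposition}\label{prop:guess}
Let $0<\delta\le1$, and let $\tA$ be a matrix that the controller computes by a deterministic time. Suppose that the rules producing the probes and $\tA$ depend on $A$ only through its $\delta$-cell. Then, for every attack in $\cA(L)$ and every $\rho>0$,
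\[
\PP_1\big(\|\tA-A\|_{\max}\le\rho,\ \tr G_L\le\delta^{-2}\big)\le C(\rho/\delta)^{8d/9},
\]
where $C$ depends only on $M$ and $\sup\pi$.
\end{proposition}

The first two theorems concern stationary policies. Their limits are taken along any sequence with $L\to\infty$ and $\epsilon\to0$, with no relation between the two rates. We write $\chi^2_d$ for a chi-square variable with $d$ degrees of freedom.

\begin{theorem}\label{thm:lower}
Fix a stationary policy and a matrix $A$ in the interior of $\cK$. Against any alarm rules of level $\epsilon$, the LS attack satisfies, for every $u>0$,
\begin{equation}\label{eq:lowerlaw}
\liminf\ \PP_1^A(T>uLh)\ \ge\ \PP(2/\chi_d^2>u).
\end{equation}
Consequently $\liminf\EE_1^A[T]/(Lh)\ge2/(M^2-2)$ if $M\ge2$, and $\EE_1^A[T]/(Lh)\to\infty$ if $M=1$.
\end{theorem}

The bound also holds for the decision time of a two-sided test, as used in \cite{RKF}, whose probability of missing the attack vanishes. Indeed, that time equals the alarm time with probability tending to one. The next theorem shows that no attack in $\cA(L)$ does better.

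\begin{theorem}\label{thm:upper}
Fix a stationary policy and $\eta>0$. For each $\epsilon$ and $L_0$ there is an alarm rule of level $\epsilon$, depending neither on $L$ nor on the attack, with the following property. For any sequence of attacks in $\cA(L)$ with $L\ge L_0$, and every $u>0$,
\begin{equation}\label{eq:upperlaw}
\limsup\ \PP_1(T>uLh')\ \le\ \PP\big((2+\eta)/\chi_d^2>u\big).
\end{equation}
If $M\ge2$, then also $\limsup\EE_1[T]/(Lh')\le(2+\eta)/(M^2-2)$.
\end{theorem}

Take $L_0=L$, let $\eta\downarrow0$, and average Theorem \ref{thm:lower} over $\pi$ using Fatou's lemma. For every stationary policy and $M\ge2$ this gives
\begin{equation}\label{eq:value}
\inf_{\tau\text{ of level }\epsilon}\ \sup_{\cA(L)}\ \EE_1[T]=(1+o(1))\,\frac{2L\log(1/\epsilon)}{M^2-2}.
\end{equation}
The same value is attained without knowing $L$ if $\log\log L=o(\log(1/\epsilon))$. It does not involve $K$, $\Xi$ or $\pi$. In this regime, an attacker needs $(1+o(1))(M^2-2)D/(2\log(1/\epsilon))$ exploration steps to secure an expected deception time $D$. This supplies the constant and the dependence on dimension in the order $D/\log(1/\epsilon)$ of Theorems 3 and 4 of \cite{RKF}.

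We now let the controller choose its policy. The following bound applies even to strategies tuned to $A$ and $L$.

\begin{theorem}\label{thm:costlower}
There is $c>0$, depending only on $M$ and $\lambda$, such that for all $L\ge1$, all $A\in\cK$ and every $(\epsilon,\beta,P)$-admissible strategy, the LS attack satisfies
\[
\EE_1^A[T]\ \ge\ c\Big(L\min\{h,b\}+\frac{Lh}{P}+\log^*\frac1\epsilon\Big).
\]
\end{theorem}

All three terms can be attained together.

\begin{theorem}\label{thm:costupper}
Let $M\ge2$. There is $C$, depending only on $M$, $\lambda$ and $\sup\pi$, such that for all $\epsilon,\beta,P$ and $L_0$, some $(\epsilon,\beta,P)$-admissible strategy satisfies
\[
\EE_1[T]\ \le\ C\Big(L\min\{h',b\}+\frac{Lh'}{P}+\log^*\frac1\epsilon\Big)
\]
simultaneously for all $L\ge L_0$ and all attacks in $\cA(L)$.
\end{theorem}

With $L_0=L$, Theorems \ref{thm:costlower} and \ref{thm:costupper} determine the minimax value up to constant factors. For $\beta=0$ it has order $L\log(1/\epsilon)$, as in \eqref{eq:value}. The average budget enters only through its logarithm, and $\beta=\epsilon^{1/P}$ already gives the same order as $\beta=1$. For fixed $\beta>0$ and $P=\infty$, the order $L+\log^*(1/\epsilon)$ is attained with no knowledge of $L$.

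The strategy of Theorem \ref{thm:costupper} runs passive tests of increasing precision. A failed test starts a sequence of probing tests whose energies grow very quickly. In normal operation each of them is reached so rarely that its expected cost is small. To contain the leak of Example \ref{ex:leak}, each test consults only as many digits of $A$ as it needs, and the precision rises faster than the attacker can learn from the outcomes.

\section{Conclusions and Future Directions}
For contractive loops of dimension at least two, and attackers that stop observing the plant when they hijack it, we found the prior-averaged minimax deception time. The answer is exact to first order for stationary policies and exact up to constants for adaptive ones.

Several questions remain. The constants in Theorems \ref{thm:costlower} and \ref{thm:costupper} are far apart and depend on $M$. Sharp constants would have to account for what the direction of a probe reveals. We have not shown that the correction $h'-h$ is necessary when $L$ is unknown. It would also be useful to treat partially observed or marginally stable loops, and attackers with limited access to the plant during exploitation.

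\begin{thebibliography}{99}\small
\bibitem{RKF} A. Rangi, M. J. Khojasteh and M. Franceschetti. Learning-based attacks in cyber-physical systems: Exploration, detection, and control cost trade-offs. \emph{L4DC}, 2021. arXiv:2011.10718.
\bibitem{KKFJ} M. J. Khojasteh, A. Khina, M. Franceschetti and T. Javidi. Learning-based attacks in cyber-physical systems. \emph{IEEE Trans. Control Netw. Syst.}, 2021. arXiv:1809.06023.
\bibitem{ZS} I. Ziemann and H. Sandberg. Parameter privacy versus control performance: Fisher information regularized control. \emph{American Control Conference}, 2020.
\bibitem{RF} R. Rani and M. Franceschetti. Fundamental limits of man-in-the-middle attack detection in model-free reinforcement learning. arXiv:2603.27592, 2026.
\bibitem{MWS} Y. Mo, S. Weerakkody and B. Sinopoli. Physical authentication of control systems. \emph{IEEE Control Systems Magazine}, 2015.
\bibitem{SK} B. Satchidanandan and P. R. Kumar. Dynamic watermarking: Active defense of networked cyber-physical systems. \emph{Proc. IEEE}, 2017.
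\bibitem{NTAD} A. Naha, A. Teixeira, A. Ahl\'en and S. Dey. Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy. arXiv:2201.09389, 2022.
\bibitem{DFHPRR} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{BH} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
\bibitem{GN} R. G. Gallager and B. Nakibo\u{g}lu. Variations on a theme by Schalkwijk and Kailath. \emph{IEEE Trans. Inf. Theory}, 2010. arXiv:0812.2709.
\bibitem{Rob} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 1970.
\bibitem{Che} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 1959.
\bibitem{SSABK} A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587, 2026.
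\bibitem{AGSV} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem{JP} Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. \emph{IEEE CDC}, 2020.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{And} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 1955.
\end{thebibliography}

\appendix
\section{Preliminaries}
The positive constants $c,C$ may change from line to line. They depend only on $M$ and $\lambda$, on $\sup\pi$ in the upper bounds, and on $\Xi$ and $\eta$ in the stationary case. Let $\cF_k$ be generated by the controller's seed and $Y_{0:k}$.

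Without an attack, $|Y_{k+1}|\le\lambda|Y_k|+|\Gamma_k+W_k|$. The same holds under the LS attack if we write $W_k$ for $\tilde W_k$ when $k\ge L$. In both cases Young's convolution inequality gives, on every path,
\begin{equation}\label{eq:energy}
\sum_{k\le t}|Y_k|^2\le\frac{2}{(1-\lambda)^2}\sum_{k<t}\big(|\Gamma_k|^2+|W_k|^2\big).
\end{equation}

\begin{lemma}\label{lem:com}
Let $Q$ and $Q'$ agree on $\cF_0$. Suppose that, for each $k$, their conditional laws of $Y_{k+1}$ given $\cF_k$ are either $\mathcal N(\mu_k,I)$ and $\mathcal N(\mu_k+\xi_k,I)$, or are identical, in which case $\xi_k=0$. Let $\zeta$ be a bounded stopping time and $V=\sum_{k<\zeta}|\xi_k|^2$. For $\cB\in\cF_\zeta$, $v\ge0$ and $p>1$,
\[
Q'(\cB\cap\{V\le v\})\le e^{(p-1)v/2}\,Q(\cB)^{1-1/p}.
\]
\end{lemma}
\begin{proof}
On $\cF_\zeta$ the likelihood ratio is $\Lambda=e^{N-V/2}$, where $N=\sum_{k<\zeta}\xi_k^\top(Y_{k+1}-\mu_k)$. Since $e^{pN-p^2V/2}$ has $Q$-mean one, $\EE_Q[\Lambda^p\mathbf 1\{V\le v\}]\le e^{p(p-1)v/2}$. Apply H\"older's inequality.
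\end{proof}

The next lemma is uniform in the initial state. We need this because a test may start just after a large probe.

\begin{lemma}\label{lem:ls}
Run \eqref{eq:plant}--\eqref{eq:control} without an attack from any deterministic initial state, with $A\in\cK$. Let the probes be independent Gaussian vectors, independent of the noise, with arbitrary deterministic means and covariance $\Xi\succeq0$. Suppose that $\bar G_t=\EE G_t\succeq gI$ with $g>0$. For $\kappa\in(0,1]$ and $x>0$,
\begin{align}
\PP\big(\|\bar G_t^{-1/2}G_t\bar G_t^{-1/2}-I\|_{op}>\kappa\big)&\le C_\kappa e^{-c_\kappa g},\label{eq:gram}\\
\PP\big(\|(\tA_t-A)\bar G_t^{1/2}\|_F^2>2(1+\kappa)x\big)&\le C_\kappa(e^{-x}+e^{-c_\kappa g}),\label{eq:lsdev}
\end{align}
where $c_\kappa>0$ and $C_\kappa\ge1$ depend only on $\kappa,M,\lambda,\Xi$.
\end{lemma}
\begin{proof}
Put $H=\bar G_t^{-1/2}G_t\bar G_t^{-1/2}$. For a unit vector $z$, the variable $(z^\top Hz)^{1/2}$ is the Euclidean norm of the sequence $(z^\top\bar G_t^{-1/2}X_k)_{k<t}$, and has second moment one. By Young's inequality it is an $\ell$-Lipschitz function of the underlying standard Gaussian variables, with $\ell=C/\sqrt g$. Such a function has variance at most $\ell^2$, and deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\ell^2)}$ \cite{BLM}. Its mean is therefore within $\ell$ of one, and
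\[
\PP(|z^\top Hz-1|>\kappa/2)\le C_\kappa e^{-c_\kappa g}.
\]
A union bound over a $1/4$-net of the unit sphere proves \eqref{eq:gram}.

Choose $\gamma\in(0,1)$ with $(1+\gamma)(1-\gamma)^{-4}\le1+\kappa$, and let $\cB=\{\|H-I\|_{op}\le\gamma\}$. Put $S=\sum_{k<t}W_kX_k^\top\bar G_t^{-1/2}$. On $\cB$ we have $(\tA_t-A)\bar G_t^{1/2}=SH^{-1}$. For $\|\Theta\|_F=1$, the martingale $\tr(\Theta^\top S)$ has conditionally Gaussian increments. Its total conditional variance is $\tr(\Theta H\Theta^\top)$, which is at most $1+\gamma$ on $\cB$. Its exponential martingale gives
\[
\PP\big(\cB,\ \tr(\Theta^\top S)>\sqrt{2(1+\gamma)x}\big)\le e^{-x}.
\]
Take a union bound over a $\gamma$-net of the Frobenius unit sphere. On $\cB$, outside an event of probability $C_\kappa e^{-x}$, we obtain $\|S\|_F^2\le2(1+\gamma)x/(1-\gamma)^2$. Since $\|H^{-1}\|_{op}\le1/(1-\gamma)$ on $\cB$, this and \eqref{eq:gram} prove \eqref{eq:lsdev}.
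\end{proof}

For a stationary policy and $a\in\cK$, let $\Sigma_a=\sum_{i\ge0}(a-K)^i(I+\Xi)((a-K)^\top)^i$. This matrix is continuous in $a$ and satisfies $I\preceq\Sigma_a\preceq CI$. Summing geometric series shows that, for the loop with matrix $a$ started at $x_0$,
\begin{equation}\label{eq:meangram}
\|\bar G_t-t\Sigma_a\|_{op}\le C(1+|x_0|^2),\qquad \bar G_t\succeq(t-1)I.
\end{equation}
Hence, given $A$, as $L\to\infty$,
\begin{equation}\label{eq:clt}
G_L/L\to\Sigma_A\ \text{ in probability},\qquad \sqrt L(\tA_L-A)\Sigma_A^{1/2}\Rightarrow Z,
\end{equation}
where $Z$ has i.i.d.\ standard Gaussian entries. The first limit follows from \eqref{eq:gram}. The second follows from the martingale central limit theorem for $L^{-1/2}\sum_{k<L}W_kX_k^\top$. Its conditional covariance converges by the first limit, and Lindeberg's condition holds because the states have bounded fourth moments.

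\section{Proof of Proposition \ref{prop:guess}}
Fix a $\delta$-cell $\mathcal C$ that meets $\cK$, and let $a_0$ be its centre. Let $Q_a$ be the law of the attacked loop when the plant matrix is $a$ and the controller follows the rules assigned to $\mathcal C$. For $a\in\mathcal C$, the laws $Q_a$ and $Q_{a_0}$ differ only by the shifts $\xi_k=(a-a_0)Y_k$ for $k<L$. If $\tr G_L\le\delta^{-2}$, then
\[
\sum_{k<L}|\xi_k|^2\le\|a-a_0\|_F^2\,\tr G_L\le d/4.
\]
Lemma \ref{lem:com} with $p=9$ gives
\[
Q_a\big(\|\tA-a\|_{\max}\le\rho,\ \tr G_L\le\delta^{-2}\big)\le e^{d}\,Q_{a_0}\big(\|\tA-a\|_{\max}\le\rho\big)^{8/9}.
\]
By Fubini's theorem, the last probability has average at most $(2\rho/\delta)^d$ over $a\in\mathcal C$. By Jensen's inequality, the left side has average at most $e^d(2\rho/\delta)^{8d/9}$. The cells that meet $\cK$ have total volume at most $4^d$. Summing over them and bounding $\pi$ by its supremum proves the claim. \qed

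\section{Proof of Theorem \ref{thm:lower}}
Let $t=\lfloor uLh\rfloor$ and $\Delta=\hA-A$. The laws $\PP_0^A$ and $\PP_1^A$ differ by the shifts $\Delta Y_k$ for $k\ge L$. Put
\[
V=\sum_{k=L}^{L+t-1}|\Delta Y_k|^2=\tr(\Delta G'\Delta^\top),\qquad G'=\sum_{k=L}^{L+t-1}Y_kY_k^\top .
\]
Since $A$ is interior, \eqref{eq:clt} shows that $\hA=\tA_L$ with probability tending to one.

Given $(Y_{0:L},U_{0:L-1})$, the forged trajectory is a loop with matrix $\hA\in\cK$ started at $Y_L$. Apply \eqref{eq:gram} and \eqref{eq:meangram} conditionally. Since $Y_L$ is bounded in probability and $\hA\to A$, we get $G'/t\to\Sigma_A$ in $\PP_1^A$-probability. Together with \eqref{eq:clt}, this yields $V/h\Rightarrow u\chi_d^2$.

For $p>1$, apply Lemma \ref{lem:com} to $\cB=\{\tau\le L+t\}$ with $v=2h/p^2$:
\[
\PP_1^A(T\le t)\le\PP_1^A(V>2h/p^2)+\exp\big(-(p-1)^2h/p^2\big).
\]
The last term vanishes. Passing to the limit and then letting $p\downarrow1$ proves \eqref{eq:lowerlaw}. Now integrate over $u$ and use Fatou's lemma. The claims on the mean follow because $\EE[1/\chi_d^2]$ equals $1/(d-2)$ for $d>2$ and is infinite for $d=1$. \qed

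\section{Proof of Theorem \ref{thm:upper}}
\paragraph{The detector.}
Choose $\kappa\in(0,1]$ with $2(1+\kappa)^2\le2+\eta$. For $j\ge0$ put
\[
t_j=\lceil L_0(1+\kappa)^j\rceil,\qquad x_j=h+2\log(j+2)+\log(2C_\kappa).
\]
Call $j$ \emph{active} if $c_\kappa(t_j-1)\ge x_j$. With $\bar G_t=\EE_0^AG_t$, the alarm is raised at the first $t_j$ for which $j$ is active and
\[
\|(\tA_{t_j}-A)\bar G_{t_j}^{1/2}\|_F^2>2(1+\kappa)x_j .
\]
By \eqref{eq:lsdev}, the false-alarm probability is at most $\sum_j2C_\kappa e^{-x_j}<\epsilon$.

Suppose that $uh'\ge1$, and let $j$ be the largest index with $L_0(1+\kappa)^j\le uLh'$. Then
\begin{equation}\label{eq:index}
\frac{uLh'}{1+\kappa}\le t_j\le uLh'+L,\qquad x_j\le h'+C+2\log\big(1+\log(uh')\big).
\end{equation}
The second bound uses $j+2\le C(1+\log(L/L_0))(1+\log(uh'))$. Far enough along the sequence, $j$ is active for any fixed $u>0$, and simultaneously for all $u\ge1$. In that case
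\begin{equation}\label{eq:survive}
T>uLh'\quad\Longrightarrow\quad\|(\tA_{t_j}-A)\bar G_{t_j}^{1/2}\|_F^2\le2(1+\kappa)x_j .
\end{equation}

\paragraph{The limit law.}
We use a Bernstein--von Mises argument. Let $\mathcal D=(Y_{0:L},U_{0:L-1})$. The control rule does not involve $A$. So, when $G_L$ is invertible, the posterior density of $A$ given $\mathcal D$ is proportional to $\pi\varphi$, where $\varphi$ is the density of $\tA_L+ZG_L^{-1/2}$ for an independent standard Gaussian matrix $Z$.

Almost surely, $\pi$ is positive and continuous at $A$. By \eqref{eq:clt} and the boundedness of $\pi$, the integral $\int|\pi(a)-\pi(A)|\varphi(a)\,da$ then tends to zero in probability. Hence the total variation distance between the posterior and $\varphi$ tends to zero in mean.

Given $\mathcal D$, the forged record is independent of $A$, and so is $\tA_{t_j}$. By Anderson's inequality \cite{And}, a standard Gaussian measure gives no more mass to any ball than to the centred ball of the same radius. Therefore, for each $x>0$ and uniformly over attacks,
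\begin{equation}\label{eq:anderson}
\PP_1\big(\|(\tA_{t_j}-A)G_L^{1/2}\|_F^2\le x\big)\le\PP(\chi_d^2\le x)+o(1).
\end{equation}
Fix $u>0$ and $x>(2+\eta)/u$. Both $G_L/L$ and $\bar G_{t_j}/t_j$ tend to $\Sigma_A$, and $x_j\le(1+o(1))h'$. By \eqref{eq:index} and \eqref{eq:survive}, the event $\{T>uLh'\}$ is contained in the event in \eqref{eq:anderson}, up to vanishing probability. Letting $x\downarrow(2+\eta)/u$ proves \eqref{eq:upperlaw}.

\paragraph{The mean.}
Let $M\ge2$ and $u\ge1$. By \eqref{eq:index}, $x_j\le Ch'u^{1/12}$. Thus $T>uLh'$ implies $\|\tA_{t_j}-A\|_F^2\le Cu^{-11/12}/L$. By \eqref{eq:energy} and Minkowski's inequality, $\EE_1(\tr G_L)^8\le CL^8$. Markov's inequality and Proposition \ref{prop:guess} with $\delta^{-2}=Lu^{1/6}$ now give
\[
\PP_1(T>uLh')\le Cu^{-8/6}+C(u^{-3/8})^{8d/9}\le Cu^{-4/3},
\]
because $d\ge4$. This bound is integrable on $[1,\infty)$. We may therefore integrate \eqref{eq:upperlaw} over $u$ by the reverse Fatou lemma, which gives $(2+\eta)/(d-2)$. \qed

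\section{Proof of Theorem \ref{thm:costlower}}
Fix $A$ and put $\Delta=\hA-A$ and $V_j=\sum_{k=L}^{L+j-1}|\Delta Y_k|^2$. We bound the attacker's error, and then obtain each term of the theorem separately. Lemma \ref{lem:com} is used with $p=2$ throughout.

\paragraph{Step 1: the attacker's error.}
By \eqref{eq:budget}, \eqref{eq:energy} and $\beta\le1$,
\begin{equation}\label{eq:nullenergy}
\EE_0^A\sum_{k\le t}|Y_k|^2\le Ct .
\end{equation}
Hence $S=\sum_{k<L}W_kX_k^\top$ has $\EE\|S\|_F^2\le CL$. Write $X_{k+1}=\mu_k+W_k$, where $\mu_k$ is $\cF_k$-measurable. Then $G_L\succeq(L-1)I+N$, with
\[
N=\sum_{k<L-1}\big(W_kW_k^\top-I+\mu_kW_k^\top+W_k\mu_k^\top\big).
\]
This is a sum of martingale differences, so $\EE\|N\|_F^2\le CL$ by \eqref{eq:nullenergy}. With probability at least $7/8$, both $S$ and $N$ have norm at most $C\sqrt L$. If $L$ exceeds a constant, then on this event $G_L\succeq LI/2$ and $\|\tA_L-A\|_F\le C/\sqrt L$. Projection onto $\cK$ does not increase the error, and the boundedness of $\cK$ covers smaller $L$. So for all $L\ge1$, under both laws,
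\begin{equation}\label{eq:err}
\|\Delta\|_F^2\le C/L\quad\text{with probability at least }7/8 .
\end{equation}

\paragraph{Step 2: the bound $cL$.}
By \eqref{eq:nullenergy}, \eqref{eq:err} and $\epsilon\le1/4$, there is a constant $v$ with $\PP_0^A(\tau>2L,\ V_L\le v)\ge1/2$. Lemma \ref{lem:com} with $Q=\PP_1^A$ and $Q'=\PP_0^A$ gives $\PP_1^A(T>L)\ge e^{-v}/4$. Thus $\EE_1^AT\ge cL$.

\paragraph{Step 3: the first two terms.}
Let $(q,\alpha)$ be either $(8,\ \epsilon+\beta/4)$ or, if $P<\infty$, $(2P,\ \epsilon)$. For an integer $t\ge L$, let $\nu$ be the first $k$ with $\sum_{i\le k}|\Gamma_i|^2>qt$. Put
\[
\zeta=\min\{\tau,\nu,L+t\},\qquad\cB=\{\tau\le L+t\}\cup\{\nu<L+t\}\in\cF_\zeta .
\]
Then $\PP_0^A(\cB)\le\alpha$. For the first pair this follows from \eqref{eq:budget} and Markov's inequality. For the second, the peak limit forces $\nu\ge L+t$.

Under the attack, with probability at least $3/4$, both \eqref{eq:err} and $\sum_{k<L+t}|W_k|^2\le16Mt$ hold. Also $\sum_{k<\zeta}|\Gamma_k|^2\le qt$. On that event \eqref{eq:energy} gives $\sum_{L\le k<\zeta}|\Delta Y_k|^2\le C_1qt/L$, for a constant $C_1\ge2$. Choose
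\[
t=\Big\lfloor\frac{L\log(1/\alpha)}{2C_1q}\Big\rfloor .
\]
If $t\ge L$, then $\log(1/\alpha)\ge8$, and Lemma \ref{lem:com} with $v=\frac12\log(1/\alpha)$ yields
\[
\PP_1^A(T\le t)\le\PP_1^A(\cB)\le\tfrac14+\alpha^{1/4}\le\tfrac12 .
\]
If $t<L$, we use Step 2. In either case $\EE_1^AT\ge cL\log(1/\alpha)/q$. The second pair gives $cLh/P$. For the first pair, $\alpha\le1/2$ and $\alpha\le2e^{-\min\{h,b\}}$, so $\log(1/\alpha)\ge\frac12\min\{h,b\}$. This gives $cL\min\{h,b\}$.

\paragraph{Step 4: the iterated logarithm.}
Let $t=\lfloor\frac14\log^*(1/\epsilon)\rfloor$. By Step 2, we may assume that $t\ge L$ and that $t$ exceeds a large constant. For $j<t$, the variable $V_{j+1}$ is $\cF_{L+j}$-measurable. Since $\|\Delta\|_{op}\le2$, \eqref{eq:nullenergy} gives $\EE_0^AV_{j+1}\le C_2t$ for a constant $C_2\ge1$.

Put $a=16C_2t^3$, $v_0=0$ and $v_{j+1}=ae^{v_j}$. Lemma \ref{lem:com} at time $L+j$ and Markov's inequality give
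\[
\PP_1^A(V_{j+1}>v_{j+1},\ V_j\le v_j)\le e^{v_j/2}\big(C_2t/v_{j+1}\big)^{1/2}=\frac1{4t}.
\]
As $V_0=0$, summing over $j<t$ yields $\PP_1^A(V_t>v_t)\le1/4$.

For $x\ge a$ we have $ae^x\le e^{2x}\le e^{e^x}$. So $\log^*v_t\le\log^*a+2t\le3t$, whereas $\log^*(h/2)\ge4t-2$. It follows that $v_t\le h/2$. One more application of Lemma \ref{lem:com} gives $\PP_1^A(T\le t)\le\frac14+e^{-h/4}\le\frac12$. Hence $\EE_1^AT\ge c\log^*(1/\epsilon)$.

The largest of the three terms is at least a third of their sum, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:costupper}}
\paragraph{Step 1: the strategy.}
Let $B=256$, $f(x)=32\log x$ and $\psi=\min\{h,b\}+h/P$. Let $n_0$ be the least nonnegative integer with
\[
B^{n_0}\ge\max\{L_0,\ \psi^{-1}\log^*(1/\epsilon)\}.
\]
For $n\ge n_0$ put
\[
h_n=h+2\log(2+n-n_0),\qquad\psi_n=\min\{h_n,b\}+h_n/P,\qquad s_n=B^n\psi_n .
\]
Then $\psi_n\ge1$ and $s_{n+1}\ge Bs_n$. We use two large constants: $c_1\ge2$, fixed in Step 2, and then $c_0>B$, fixed in Step 3. We require that $Bf(x)^2\le x$ and $f(f(x))\le\log x$ for all $x\ge c_0$.

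The controller runs consecutive \emph{challenges}, each with an integer \emph{index}. The first has index $n_0$ and starts at time $0$. The challenge of index $n$ has up to $R$ rounds, with confidence parameters $\theta_1,\dots,\theta_R$ that depend on $n$ as follows.
\begin{itemize}
\item If $h_n\le c_0\psi_n$, then $R=1$ and $\theta_1=h_n$.
\item Otherwise $\theta_1=c_0\psi_n$, and $\theta_2<\dots<\theta_R=h_n$ are the terms of the sequence $h_n,f(h_n),f(f(h_n)),\dots$ that precede its first term not exceeding $\theta_1$.
\end{itemize}
By construction,
\begin{equation}\label{eq:ladder}
\theta_r\le e^{\theta_{r-1}/32}\quad(2\le r\le R),\qquad\theta_{r+1}\ge B\theta_r^2\quad(1<r<R).
\end{equation}
Put $w_1=w_R=1$, and $w_r=\lceil\log_B\theta_r\rceil$ for $1<r<R$. These intermediate values are at least $2$ and strictly increasing. In particular $w_2,\dots,w_R$ are distinct.

Round $r$ has \emph{precision} $\ell=n+w_r$ and size $J=\lceil c_1B^\ell\theta_r\rceil$. Its probes are as follows.
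\begin{itemize}
\item Round $1$ is passive. It lasts $J+1$ steps, with $\Gamma_k=0$.
\item A round $r\ge2$ has $MN$ blocks, where $N=\max\{1,\lceil J/P\rceil\}$. A block has $M+1$ steps, numbered $0,\dots,M$. Its only nonzero probe is at step $M-1$, and equals $\sqrt{J/N}$ times a standard basis vector. Each basis vector is used in $N$ blocks. The round has energy $MJ$ and respects the peak limit.
\end{itemize}
At the end of a round, the controller computes the LS estimate $\tA$ from the transitions of that round alone. The round is \emph{passed} if
\[
\|\tA-[A]_\ell\|_{\max}\le16^{-\ell},
\]
where $[A]_\ell$ is the centre of the $16^{-\ell}$-cell of $A$. A pass ends the challenge and starts the challenge of index $\ell$. A failure starts round $r+1$ if $r<R$, and raises the alarm if $r=R$. After the alarm all probes are zero.

\paragraph{Step 2: false alarms.}
We claim that, without an attack and conditionally on the past, round $r$ fails with probability at most $e^{-\theta_r}$. Let $\bar G$ be the conditional mean of the round's Gram matrix. For the passive round, $\bar G\succeq JI$.

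For a probing round, let $\mu_0,\dots,\mu_M$ be the conditional means of the states in one block, and let $\gamma$ be its probe. With $F=A-K$, we have $\mu_i=F^i\mu_0$ for $i<M$ and $\mu_M=F^M\mu_0+\gamma$. Let $\sum_i\alpha_iz^i$ be the monic characteristic polynomial of $F$. Its roots lie in the unit disc, so $\sum_i|\alpha_i|\le2^M$. By the Cayley--Hamilton theorem, $\sum_i\alpha_i\mu_i=\gamma$. The Cauchy--Schwarz inequality then gives $\gamma\gamma^\top\preceq4^M\sum_i\mu_i\mu_i^\top$. Summing over blocks yields $\bar G\succeq4^{-M}JI$.

Apply \eqref{eq:lsdev} with $\Xi=0$, $\kappa=1$, $g=4^{-M}J$ and $x=gB^{-\ell}/16$. Except with probability $Ce^{-cc_1\theta_r}$, we get $\|\tA-A\|_F\le16^{-\ell}/2$, and the round is passed. Since $\theta_r\ge1$, a large enough $c_1$ proves the claim. Each index occurs at most once, so the false-alarm probability is at most $\sum_{n\ge n_0}e^{-h_n}<\epsilon$.

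\paragraph{Step 3: the cost.}
Write $\|\cdot\|_8$ for the $L^8(\PP_0^A)$ norm. Let $\mathcal E_n$ be the probing energy of the challenge of index $n$, taken to be zero if that challenge does not occur. It vanishes when $R=1$, which is always the case if $\beta=0$.

If $R\ge2$, then $h_n>c_0\min\{h_n,b\}$, so $b<h_n$ and $\theta_1\ge c_0b$. Round $r\ge2$ is reached with probability at most $e^{-\theta_{r-1}}$, and has energy at most $CB^n\theta_r^2$. By Minkowski's inequality and \eqref{eq:ladder},
\[
\|\mathcal E_n\|_8\le CB^n\sum_{r\ge2}\theta_r^2e^{-\theta_{r-1}/8}\le CB^n\sum_{r\ge2}e^{-\theta_{r-1}/16}\le CB^ne^{-c_0b/16}.
\]
The constants here do not depend on $c_0$. Since $b\ge1$, a large enough $c_0$ makes the last expression at most $B^ne^{-b}\le\beta B^n$.

The passive round of index $n$ lasts more than $B^{n+1}$ steps. So only indices with $B^{n+1}\le t$ contribute probes before time $t$, and
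\begin{equation}\label{eq:L8}
\Big\|\sum_{k<t}|\Gamma_k|^2\Big\|_8\le\beta t .
\end{equation}
In particular, the strategy is admissible.

\paragraph{Step 4: the length of a challenge.}
The passive round lasts at most $Cs_n$ steps. By \eqref{eq:ladder},
\[
\sum_{r\ge2}B^{w_r}\theta_r\le Bh_n+\sum_{1<r<R}\theta_{r+1}\le Ch_n .
\]
The probing rounds therefore last at most $C(R+B^nh_n/P)$ steps in total. Since $f(f(x))\le\log x$ for $x\ge c_0$, the choice of $n_0$ gives
\[
R\le C(1+\log^*h_n)\le C\big(\log^*(1/\epsilon)+n-n_0\big)\le CB^n\psi\le Cs_n .
\]
Thus the challenge of index $n$ lasts at most $Cs_n$ steps on every path. Let $\cH_n$ be the event that it occurs. Then
\begin{equation}\label{eq:sum}
\EE_1T\le\EE_1\tau\le C\sum_{n\ge n_0}s_n\PP_1(\cH_n).
\end{equation}

\paragraph{Step 5: bounding what the attacker learns.}
Let $n_1=\max\{n_0,\lceil\log_BL\rceil\}$. We show that, for every attack in $\cA(L)$ and every $j\ge1$,
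\begin{equation}\label{eq:key}
\PP_1(\cH_{n_1+j})\le C\,4^jB^{-4j/3}.
\end{equation}
Put $n=n_1+j$ and $m=n_1+\lfloor j/4\rfloor$, and define
\[
\cG=\Big\{\tr G_L+\sum_{k<L}|\Gamma_k|^2\le B^m\Big\}.
\]
The attack does not affect this event. By \eqref{eq:energy}, \eqref{eq:L8} and Markov's inequality,
\begin{equation}\label{eq:bad}
\PP_1(\cG^c)\le C(L/B^m)^8\le CB^{-2j}.
\end{equation}
On $\cG$, every round of precision greater than $m$ ends after time $L$. Indeed, such a round either is passive and lasts more than $B^m\ge L$ steps, or has energy greater than $B^m$.

\emph{Counting transcripts.} On $\cH_n\cap\cG$, let $n'$ be the last index that occurs and is at most $m$. Define the \emph{transcript} to consist of $n'$ and the round number passed in each challenge, from index $n'$ until index $n$ is reached.

Given $n'$, it suffices to record for each integer in $(m,n]$ whether it is skipped, is reached through round $1$, or is reached through a later round. This determines the transcript because $w_2,\dots,w_R$ are distinct. So there are at most $3^j$ transcripts for each $n'$.

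If $n_1=n_0$, then $n'\in[n_0,m]$ has at most $j+1$ possible values. Suppose instead that $n_1>n_0$, so that $B^n\le B^{j+1}L$, and consider $n'<m$. The round $r$ passed in challenge $n'$ has precision greater than $m$, so $w_r\ge2$ and $1<r<R$. Consequently
\[
s_{n'}\le B^{n'}\theta_r\le B^{n'+w_r}\le B^n\le B^{j+1}L .
\]
That round ends after time $L$, so Step 4 also gives $L\le C\sum_{i\le n'}s_i\le Cs_{n'}$. As $s_{i+1}\ge Bs_i$, at most $j+C$ indices satisfy both inequalities. In all cases, the transcript belongs to a deterministic set, independent of $A$, with at most $C4^j$ elements.

\emph{Fixing a transcript.} For each transcript in this set, define a modified controller. In challenges of index less than $n'$, it evaluates rounds of precision at most $m$ as usual, and declares all other rounds failed. From index $n'$ on, it takes the outcomes of the rounds from the transcript. On reaching index $n$ it stops probing and outputs the estimate $\tA$ of the last round. If it skips $n'$ or raises the alarm earlier, it stops probing and outputs zero.

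The grids are nested, so this controller depends on $A$ only through its $16^{-m}$-cell. It finishes by a deterministic time. Proposition \ref{prop:guess} therefore applies to it, against the same attacker, with $\delta=16^{-m}$ and $\delta^{-2}=B^m$.

Run the true and the modified controllers with the same $A$, the same noise and the same attacker randomness. Suppose that the true run lies in $\cH_n\cap\cG$ and has the given transcript. Before challenge $n'$, every round of precision greater than $m$ really was failed, since a pass would have taken the index above $m$. The two runs thus coincide until index $n$ is reached, which happens after time $L$. The last round has precision $n$ and is passed in the true run. So the modified run satisfies $\|\tA-A\|_{\max}\le\frac32\,16^{-n}$ and $\tr G_L\le B^m$.

Summing over transcripts, and using $n-m\ge3j/4$ and $d\ge4$, we obtain
\[
\PP_1(\cH_n\cap\cG)\le C4^j\big(16^{-(n-m)}\big)^{8d/9}\le C4^jB^{-4j/3}.
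\]
Together with \eqref{eq:bad}, this proves \eqref{eq:key}.

\paragraph{Step 6: conclusion.}
We have $h_{n_1+j}\le(1+j)h_{n_1}$, and hence $s_{n_1+j}\le(1+j)B^js_{n_1}$. Since $4B^{-1/3}<1$, \eqref{eq:sum} and \eqref{eq:key} give
\[
\EE_1T\le Cs_{n_1}\Big(1+\sum_{j\ge1}(1+j)(4B^{-1/3})^j\Big)\le Cs_{n_1}.
\]
It remains to bound $s_{n_1}$. From $n_1-n_0\le1+\log_B(L/L_0)$ we get $h_{n_1}\le Ch'$. If $B^{n_1}\le BL$, it follows that
\[
s_{n_1}\le CL\big(\min\{h',b\}+h'/P\big).
\]
Otherwise $n_1=n_0$ and $B^{n_0-1}>L\ge L_0$. The minimality of $n_0$ then gives $B^{n_0-1}\psi<\log^*(1/\epsilon)$. Since $\psi_{n_0}\le2\psi$, we have $s_{n_1}\le2B\log^*(1/\epsilon)$. Both cases give the stated bound. \qed

\end{document}
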